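# Pragmatic recursion can stay almost uninformative for a tower of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** How deeply must a speaker and a listener reason before the limit of their reasoning describes their behavior? Zaslavsky, Hu and Levy showed that Rational Speech Act (RSA) recursion is an alternating maximization, so its objective converges, and that the rationality parameter has a critical value $\alpha=1$. We ask whether this guarantee can be given a rate in games with $K$ meanings, $K$ utterances, a binary lexicon, a uniform prior and no costs. For $\alpha\le1$, a classical argument bounds the error at depth $t$ by $O(\log K/t)$. For every rational $\alpha>1$ and every $\varepsilon>0$, we construct games in which the speaker conveys at most $\varepsilon\log K$ nats at every depth up to a tower of twos of height $K^{c}$, where $c=c(\alpha,\varepsilon)>0$. At all sufficiently large depths, the same speaker conveys at least $(1-\varepsilon)\log K$ nats, out of a possible $\log K$. For the rate–distortion variant RD-RSA, we obtain a tower delay with a constant gap for every real $\alpha>1$.

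## 1 Introduction

Listeners interpret an utterance by considering why the speaker chose it, and speakers choose utterances with that inference in mind. The Rational Speech Act framework (Frank & Goodman, 2012) models this as a recursion between probabilistic agents. Applications usually stop after a few steps, whereas theory often describes the limit. Relating the two requires a bound on the speed of convergence.

Zaslavsky, Hu and Levy (2020) proved that the recursion monotonically improves a tradeoff between utility and effort, whose value therefore converges. In their basic setting, the optimal speaker conveys nothing when $\alpha<1$ and identifies every meaning when $\alpha>1$. They also introduced a variant, RD-RSA, based on Rate–Distortion theory. Their analysis gives no rate. At $\alpha=1$, RSA is a form of Sinkhorn scaling (see Wang et al., 2020), for which rates are known (Léger, 2021). For $\alpha>1$ we know of no published bound in either direction, and Jacob, Farina and Andreas (2023) describe the convergence of such recursions as poorly understood.

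Slow convergence is known for related methods. Blahut–Arimoto iterations slow down near critical parameter values (Agmon et al., 2021). There are exponential lower bounds for $k$-means (Vattani, 2011) and gradient descent (Du et al., 2017), and a doubly exponential one for fictitious play in potential games (Anagnostides et al., 2026).

This paper makes three contributions. (1) For rational $\alpha>1$, RSA can convey almost no information for a non-elementary number of steps, and later convey almost all of it. (2) RD-RSA has a non-elementary delay, with a constant gap, for every real $\alpha>1$. (3) For comparison, we record that both recursions converge quickly when $\alpha\le1$. Formal statements and proofs are in the Supplementary Material (SM).

### The RSA and RD-RSA recursions

A *basic game* of size $K$ has $K$ equally likely meanings, $K$ utterances, no costs, and a lexicon $l(m,u)\in\{0,1\}$ that permits at least one bijection from meanings to utterances. Starting from the literal listener $L_0(m|u)\propto l(m,u)$, RSA iterates

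$$S_t(u|m)\propto L_{t-1}(m|u)^\alpha,\qquad L_t(m|u)\propto S_t(u|m).$$

Let $I_t$ be the mutual information between meaning and utterance under $S_t$, in nats. The expected utility is $\mathbb E[\log L_t]=I_t-\log K$. The RSA objective is $\mathcal G_t=H_{S_t}(U|M)+\alpha\,\mathbb E[\log L_t]$, and it is non-decreasing in $t$ (Zaslavsky et al., 2020, Proposition 1). Since $0\le H_{S_t}(U|M)\le\log K-I_t$,

$$-\alpha(\log K-I_t)\le\mathcal G_t\le-(\alpha-1)(\log K-I_t).\tag{1}$$

RD-RSA instead uses the speaker $S_t(u|m)\propto S_{t-1}(u)L_{t-1}(m|u)^\alpha$, where $S_t(u)$ is the utterance marginal. We take $S_0(u)$ to be uniform. Its objective, to be minimized, is $\mathcal F_t=(1-\alpha)I_t+\alpha\log K$.

Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, rounding real arguments down.

## 2 A tower lower bound for RSA

Fix a rational $\alpha>1$ and $\varepsilon>0$. We show that there are $c>0$ and arbitrarily large basic games in which

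$$I_t\le\varepsilon\log K\ \text{ for all }t\le\operatorname{tow}(K^c),\qquad I_t\ge(1-\varepsilon)\log K\ \text{ for all large }t\tag{2}$$

(SM, Proposition 1). With other parameters, the same construction gives $I_t=O(\log\log K)$ up to depth $\operatorname{tow}(\log^2K)$, and eventually $I_t\ge\log K-O(\log\log K)$.

Because $0\le I_t\le\log K$, the size of this gap is optimal to first order. By (1), the objective remains near $-(\alpha-1)\log K$ or below throughout the delay, and this is the value of uniformly random speech. It then rises to within $\alpha\varepsilon\log K$ of its global maximum, which is $0$.

The construction arranges utterances in *levels*. Each meaning can be described by some utterances of its own level and some of every later level. Initially the speaker weights all levels almost equally, and then the levels break away one at a time. When the turn of level $k$ comes, its relative advantage $\xi$ over the later levels follows approximately

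$$1+\xi\ \longmapsto\ (1+\xi/\alpha)^\alpha .$$

This map has derivative exactly $1$ at $\xi=0$, so breaking away takes on the order of $1/\xi$ steps. Meanwhile, the differences among later levels shrink geometrically. Each wait is therefore exponential in the previous one.

Each level also carries a *ring* of overlapping utterances. Uniform use of the ring is stable while the level waits and unstable afterwards. Once released, most of the ring resolves into a chain of scalar implicatures, which supplies the information.

Shrinking the next escape direction during the current wait is the idea behind the example of Du et al. (2017). That a saddle-node exponentiates passage times is classical in planar dynamics (see, e.g., Kleptsyn, 2006). Our contribution is to realize a long chain of such points in RSA, with only a binary lexicon and the standard initialization, and to make almost all the information depend on that chain.

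## 3 A tower lower bound for RD-RSA

Passing to the rate–distortion objective does not remove the delay. There is one family of basic games, independent of $\alpha$, such that for every real $\alpha>1$ all sufficiently large members satisfy

$$I_t\le\lim_{s\to\infty}I_s-\tfrac15\qquad\text{for all }t\le\operatorname{tow}(cK^{1/4}),$$

with an absolute constant $c>0$ (SM, Proposition 3). Here groups of utterances replace one another in turn. Each group falls out of use exponentially while it waits, and recovers only through a second-order effect.

## 4 Convergence rates and the criticality of $\alpha=1$

For $0<\alpha\le1$, in every basic game, both objectives are within $2(\log K)/t$ of their optimum over speakers that respect the lexicon (SM, Proposition 4). The proof is the telescoping argument of Arimoto (1972) and Csiszár and Tusnády (1984), and we claim no novelty for it. A fixed accuracy is thus reached at depth $O(\log K)$ when $\alpha\le1$. At any rational $\alpha>1$, however close to $1$, no elementary function of $K$ suffices.

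## 5 Discussion

At rational $\alpha>1$, the convergence guarantee of Zaslavsky et al. cannot be given an elementary rate. This holds even when the recursion eventually communicates almost perfectly, and even if one asks only for a fixed fraction of the final information. Inferences from the limit of RSA to its finite-depth behavior therefore need assumptions on the lexicon.

These are worst-case results about exact iteration in large games, and they make no claim about typical experimental stimuli. Our RSA lexicon is tuned to $\alpha$. The result extends, with tower height $\log K$, to a dense $G_\delta$ set of values of $\alpha$ (SM, Proposition 2), but we do not know whether it holds for almost every $\alpha>1$. We also leave open whether RD-RSA admits a gap as large as (2), and whether longer delays are possible.

---

# Supplementary Material

Both constructions divide meanings and utterances into *cells*, whose sizes are multiples of an integer $D$. Each pair of a meaning cell and an utterance cell is assigned a density in $\{0,1/D,\dots,1\}$.

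To obtain a binary lexicon, label the elements of each cell by the residues modulo $D$, using each equally often. Link a meaning to an utterance when the sum of their labels, reduced to $\{0,\dots,D-1\}$, is less than $D$ times the density. Every element of either cell is then linked to exactly the prescribed fraction of the other cell. Consequently, all normalizing constants in the recursions are constant on cells.

A prime on a time-dependent quantity denotes its value one step later.

## 1 A tower lower bound for RSA

**Proposition 1.** *Let $\alpha>1$ be rational. There is $c_0=c_0(\alpha)$ with the following property. For every sufficiently large integer $b$ and every odd $W$ with $3\le W\le2^{\sqrt b}$, there is a basic game of size $W\le K\le Wb^{c_0}$ in which RSA satisfies*

$$I_t\le c_0\log b\quad(1\le t\le\operatorname{tow}(b)),\qquad \liminf_{t\to\infty}I_t\ge\log K-c_0\log b .$$

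Taking $W$ near $b^{2c_0/\varepsilon}$ gives (2). Taking $W$ near $2^{\sqrt b}$ gives the $\log\log K$ version. Throughout the proof, implied constants depend only on $\alpha$, and $o(1)$ refers to $b\to\infty$.

### 1.1 The game

**Levels.** Write $\alpha=1+p/q$ with positive integers $p,q$. Put $n=b^4$, $x_k=n+b^3-k$, and

$$\Pi_k=\binom{x_k}{q}\ \ (1\le k\le n),\qquad \Pi_{n+1}=0,\qquad B_k=\binom{x_k+p-1}{p}\ \ (0\le k<n).$$

Let $\pi_k=\Pi_k-\Pi_{k+1}$ and $a_k=B_{k-1}-B_k$. For $1\le k<n$ we have $\pi_k/\Pi_k=q/x_k$ and $a_k/B_k=p/x_k$.

Let $A$ be the upper triangular $n\times n$ matrix with $A_{kk}=B_{k-1}$ and $A_{kj}=a_k$ for $j>k$. Put $P_k=\sum_jA_{kj}\pi_j$. Telescoping gives, for $0\le k<j\le n$,

$$\sum_{k'>k}A_{k'j}=B_k,\qquad\text{and hence}\qquad\sum_{k'>k}P_{k'}=B_k\Pi_{k+1}.\tag{3}$$

For $k<n$ we have $P_k=B_k\pi_k+a_k\Pi_k=\alpha B_k\pi_k$. The shares $s_k=B_{k-1}\pi_k/P_k$ are therefore

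$$s_k=\frac{B_{k-1}}{\alpha B_k}=\frac{1+p/x_k}{\alpha}\quad(k<n),\qquad s_n=1.\tag{4}$$

**Rings.** Write $W=2w+1$ and $N=bW$. For a sequence $f$ on $\mathbb Z/2N$, let $\bar f$ be its mean, let $(Qf)_i$ be its average over $[i-w,i+w]$, and let $\nabla f_i=f_{i-1}-f_i$. Call $f$ *even* if $f_{-1-i}=f_i$. In that case $\nabla f$ is odd, meaning $\nabla f_{-i}=-\nabla f_i$. Inequalities between odd sequences always refer to $0<i<N$.

The operator $Q$ commutes with $\nabla$ and preserves such inequalities, because the part of a window beyond $0$ or $N$ cancels against its mirror image inside the window. The odd sequence $\sigma_i=\sin(\pi i/N)$ satisfies $Q\sigma=\lambda\sigma$, where $\lambda$ is the average of $\cos(\pi i/N)$ over $|i|\le w$. Using $\cos x\le1-2x^2/\pi^2$ for $|x|\le\pi$,

$$1-o(1)\le\lambda\le1-\frac1{7b^2}.\tag{5}$$

Let $g$ be the even sequence with $g_i=\lfloor i/W\rfloor$ for $0\le i<N$. Then $-Q\nabla g$ equals $1/W$ for $w<i<N-w$, and it vanishes at the other $0<i<N$.

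**Lexicon.** Put $V=b^5$, $J=(B_0\Pi_1V)^3$, and

$$\nu_{k,i}=\Big\lceil\frac{J^8+kJ^4}{P_k}\Big\rceil+g_i\mathbf 1[k<n],\qquad \theta_{k,i}=P_k\nu_{k,i}=J^8+kJ^4+O(J).$$

Let $D=2bB_0\max\nu_{k,i}$. For every level $k$ and ring position $i$, there is a cell of $DP_k$ meanings and a cell of $DB_0\pi_k$ utterances. The density between meaning cell $(k,i)$ and utterance cell $(j,i')$ is

$$\frac{\nu_{k,i}}D\times\begin{cases}2bB_{k-1}&j=k\text{ and }i'\in[i-w,i+w],\\ a_k&j>k,\\ 0&\text{otherwise.}\end{cases}$$

By (3), both sides have $K=2NDB_0\Pi_1=Wb^{O(1)}$ elements. Every cell has $b^{O(1)}$ elements. Also by (3), the levels $k<b$ and the level $n$ together have prior probability $O(1/b)$.

Give each link from meaning cell $(k,i)$ the weight $1/(2NB_0\theta_{k,i})$. The resulting matrix is doubly stochastic, so by Birkhoff's theorem its support contains a permutation. The game is therefore basic.

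**Recursion.** The speaker has the form $S_{t+1}(u|m)\propto l(m,u)\,r_{k,i}(t)$ for $u$ in cell $(k,i)$. Put $R_k=\sum_{j\ge k}\pi_j\bar r_j/\Pi_k$. One step of RSA is

$$\begin{aligned}Z_{k,i}&=s_k(Qr_k)_i+(1-s_k)R_{k+1},\\ h_{k,i}&=\eta_k+B_{k-1}\big(Q[1/Z_k]\big)_i,\qquad \eta_k=\sum_{j<k}a_j\,\overline{1/Z_j},\\ r'_{k,i}&=h_{k,i}^{-\alpha},\end{aligned}\tag{6}$$

where the term $R_{n+1}$ is absent. Indeed, the speaker's normalizer in meaning cell $(k,i)$ is $2NB_0\theta_{k,i}Z_{k,i}$. Summing $l/(\theta Z)$ over meanings then gives the listener's normalizer $2Nh_{k,i}$.

The literal listener corresponds to $Z=1/\theta$, and the last two lines of (6) then give $r(0)$. At all times each $r_k$ is even with $\nabla r_k\ge0$, and $r_n$ is constant. Averaging the first line of (6) gives

$$\bar Z_k=\frac1{P_k}\sum_jA_{kj}\pi_j\bar r_j=\frac{\bar r_k}\alpha+\Big(1-\frac1\alpha\Big)R_k.\tag{7}$$

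### 1.2 One step of the recursion

Let $e_k$ and $\underline e_k$ be the maximum and minimum of $N\nabla r_{k,i}/(\bar r_k\sigma_i)$ over $0<i<N$. Then $|r_{k,i}/\bar r_k-1|\le e_k$. Put

$$E_k=\max_{j\ge k}e_j,\qquad \xi_k=\frac{\bar r_k}{\bar r_{k+1}}-1,\qquad d_k=1-\frac{R_{k+1}}{\bar r_k},\qquad \mu_k=\frac{B_{k-1}/\bar Z_k}{\eta_k+B_{k-1}/\bar Z_k}\le1 .$$

Thus $E_k$ measures variation within rings, while $\xi_k$ and $d_k$ measure the advantage of level $k<n$. The factor $\mu_k$ is the damping caused by earlier levels.

Let $\varphi(x)=(1+x/\alpha)^\alpha-1$. For $x\ge0$ this function is strictly convex, with $\varphi(0)=0$ and derivative $1$ at $0$.

**Lemma 1 (within a level).** *Suppose $e_k\le1/2$, and put $\kappa_k=\alpha\lambda^2\mu_ks_k\bar r_k/\bar Z_k\le\alpha$. Then*

$$e_k'\le\kappa_ke_k\exp(O(e_k)),\qquad \underline e_k'\ge\kappa_k\underline e_k\exp(-O(e_k)).$$

*Proof.* By (6),

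$$\nabla Z_k=s_kQ\nabla r_k,\qquad -\nabla[1/Z_k]_i=\frac{\nabla Z_{k,i}}{Z_{k,i-1}Z_{k,i}},\qquad \nabla h_k=B_{k-1}Q\nabla[1/Z_k].$$

Up to factors $\exp(O(e_k))$, we have $Z_{k,i}=\bar Z_k$ and $h_{k,i}=B_{k-1}/(\mu_k\bar Z_k)$. To the same accuracy, the mean value theorem gives $\nabla r'_{k,i}/\bar r_k'=-\alpha\nabla h_{k,i}/h_{k,i}$. Now bound $\nabla r_k$ above and below by multiples of $\sigma$, and use $Q\sigma=\lambda\sigma$ twice. ∎

**Lemma 2 (between levels).** *Let $k<n$, and suppose $\bar r_k\ge\dots\ge\bar r_n$ and $E_k\le1/2$. Put $\rho=\bar r_k/\bar r_n$. Then:*

*(a) $\mu_j\le\rho\,\mu_kB_{j-1}/B_{k-1}$ for $j\ge k$.*

*(b) $1+\xi_k'\ge(1+\mu_k\xi_k/\alpha)^\alpha\exp(-O(E_k))$.*

*(c) If $\rho\le2$, then for a constant $c_1=c_1(\alpha)\ge1$,*

$$\xi_k'\ge\varphi(\mu_k\xi_k)-c_1\mu_kE_k,\qquad d_k'\le\rho^2\mu_kd_k+c_1\mu_kE_k .$$

*Proof.* We first ignore variation within rings. For $j\ge k$ put

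$$\hat h_j=\eta_k+\sum_{k'\ge k}A_{k'j}/\bar Z_{k'},\qquad \hat r_j=\hat h_j^{-\alpha},$$

and define $\hat\xi_k$ and $\hat d_k$ from $\hat r$. By (7), $\bar Z_j$ is non-increasing for $j\ge k$ and lies in $[\bar r_n,\bar r_j]$. We have $\hat h_k=B_{k-1}/(\mu_k\bar Z_k)$, and by (3),

$$\hat h_j-\hat h_k=\sum_{k'>k}A_{k'j}\big(1/\bar Z_{k'}-1/\bar Z_k\big)\ge0.\tag{8}$$

Jensen's inequality gives $\eta_j+B_{j-1}/\bar Z_j\ge\hat h_j\ge\hat h_k$, which proves (a).

Next, $R_k-R_{k+1}=(q/x_k)(\bar r_k-R_{k+1})\ge(q/x_k)(\bar r_k-\bar r_{k+1})$. By (4) and (7), it follows that $\bar Z_k-\bar Z_{k+1}\ge s_k(\bar r_k-\bar r_{k+1})$. Hence

$$\frac{\hat h_{k+1}}{\hat h_k}-1=\mu_k\frac{B_k}{B_{k-1}}\cdot\frac{\bar Z_k-\bar Z_{k+1}}{\bar Z_{k+1}}\ge\frac{\mu_k\xi_k}\alpha,$$

that is, $\hat\xi_k\ge\varphi(\mu_k\xi_k)$.

For $\hat d_k$ we use $1-x^{-\alpha}\le\alpha(x-1)$, then (8), and then the identity $\sum_{j>k}P_j\bar Z_j=B_k\Pi_{k+1}R_{k+1}$, which follows from (3) and (7):

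$$\Pi_{k+1}\hat d_k\le\frac\alpha{\hat h_k}\sum_{j>k}\pi_j(\hat h_j-\hat h_k)\le\frac{\alpha}{\hat h_k\bar r_n^2}\sum_{j>k}P_j(\bar Z_k-\bar Z_j)=\frac{\alpha B_k\Pi_{k+1}(\bar Z_k-R_{k+1})}{\hat h_k\bar r_n^2}.$$

Since $\bar Z_k-R_{k+1}=s_k\bar r_kd_k$ and $\alpha B_ks_k=B_{k-1}$, this gives $\hat d_k\le\rho^2\mu_kd_k$.

Finally, $(h_{j,i}-\eta_k)/(\hat h_j-\eta_k)$ lies between $1/(1+E_k)$ and $1/(1-E_k)$. Therefore

$$\log(\bar r_j'/\hat r_j)=O\big(E_k(\hat h_j-\eta_k)/\hat h_j\big).$$

The fraction $(\hat h_j-\eta_k)/\hat h_j$ is at most $1$, which gives (b). If $\rho\le2$, it is at most $2\mu_k$, and the $\hat r_j$ are within a factor $2^\alpha$ of each other. This gives (c). ∎

### 1.3 The delay

Put $\delta=1/(8b^2)$ and $\Gamma=c_1/\delta$. For $k<n$ define

$$\tilde\xi_k=\xi_k-\Gamma E_k,\qquad v_k=\frac1{3\Pi_1(d_k+\Gamma E_k)}.$$

Say that level $k$ is *waiting* if $\tilde\xi_j>0$ for all $k\le j<n$ and $v_k\ge2V$. The next lemma shows that $v_k$ behaves like a countdown, during which all later countdowns grow geometrically.

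**Lemma 3.** *At time $0$, every $k<n$ has $\tilde\xi_k>0$ and $v_k\ge J^2$. Whenever level $k$ is waiting, all weights $r_{j,i}$ with $j\ge k$ are within a factor $2$ of each other, and*

$$E_j'\le(1-\delta)E_j,\qquad\tilde\xi_j'\ge\varphi(\mu_j\tilde\xi_j)>0\qquad(k\le j<n),\tag{9}$$

$$v_k'\ge v_k-1,\qquad v_j'\ge(1+1/V)\,v_j\qquad(k<j<n).\tag{10}$$

*Proof.* The values of $h$ that define $r(0)$ satisfy

$$h_{k,i}=B_0J^8\big(1+O(n/J^4)\big),\qquad h_{k+1,i'}-h_{k,i}=B_kJ^4+O(B_0J),$$

and $\nabla h_k=B_{k-1}P_kQ\nabla g$ for $k<n$. Since $\sigma_i\ge1/b$ for $w<i<N-w$, we obtain $e_k=O(b^2P_k/J^8)$, and so $\Gamma E_k=O(J^{-7})$. Also $\xi_k=\Omega(1/(B_0J^4))$ and $d_k=O(n/J^4)$. This proves the claims at time $0$.

Suppose level $k$ is waiting, and put $\rho=\bar r_k/\bar r_n$. The means from level $k$ onward are decreasing, so

$$1-1/\rho\le\Pi_1d_k\le1/(3v_k).\tag{11}$$

Also $E_k\le1/V$. Hence the weights are within a factor $2$, and Lemma 2 applies at every level $j$ with $k\le j<n$.

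For $j\le j'<n$, combining (4), (5) and Lemma 2(a) gives

$$\kappa_{j'}\le\Big(1-\frac1{7b^2}\Big)\big(1+O(b^{-3})\big)\mu_j .$$

Since $e_n=0$, Lemma 1 yields $E_j'\le(1-\delta)\mu_jE_j$. Because $\Gamma\delta=c_1$, Lemma 2(c) now gives

$$\tilde\xi_j'\ge\varphi(\mu_j\xi_j)-\mu_j\Gamma E_j\ge\varphi(\mu_j\tilde\xi_j),\qquad v_j'\ge\frac{v_j}{\rho^2\mu_j}.$$

For $j=k$, the bound $\mu_k\le1$ and (11) give $v_k'\ge v_k-1$. For $j>k$, Lemma 2(a) and (11) give

$$\frac{v_j'}{v_j}\ge\frac{B_{k-1}}{\rho^3B_k}\ge\Big(1+\frac1{2n}\Big)\Big(1-\frac1{2V}\Big)\ge1+\frac1V.\qquad∎$$

Let $\tau_k\le\infty$ be the first time at which level $k$ is not waiting, and put $\tau_0=0$. By Lemma 3, level $k+1$ waits through time $\tau_k$. If $\tau_k$ is finite, then $v_{k+1}(\tau_k)\ge J^22^{\tau_k/V}$, and afterwards $v_{k+1}$ loses at most $1$ per step until it falls below $2V$. Since $J^2\ge4V$,

$$\tau_{k+1}\ge\tau_k+\tfrac12J^2\,2^{\tau_k/V},\qquad\text{and so}\qquad\tau_k\ge V\operatorname{tow}(k)\quad(1\le k<n).\tag{12}$$

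### 1.4 Every level breaks away

Define

$$X_k=\log\frac{\min_{j\le k,\,i}r_{j,i}}{\max_{j>k,\,i}r_{j,i}}\quad(1\le k<n),\qquad X_0=\infty .$$

Recall that $s_j\ge1/\alpha$ and that the columns of $A$ sum to $B_0$. By (6), for $j\le k$ the value $h_{j,i}$ is at most $\alpha B_0$ divided by the minimum above. For $j>k$ it is at least the reciprocal of the maximum. The same estimate applies to $\eta_k$, and we obtain

$$X_k'\ge\alpha\big(X_k-\log(\alpha B_0)\big),\qquad \eta_kZ_{k,i}\le\alpha B_0\exp(-X_{k-1}).\tag{13}$$

In particular, once $X_k\ge n$, it increases by at least $1$ at every later step.

**Lemma 4.** *For every $k<n$, the time $\tau_k$ is finite. With $t_k=\tau_k+J$, we have $X_k(t_k)\ge n$ and $\sum_{t\le t_k}e_k(t)=o(1)$.*

*Proof.* We use induction on $k$. By the induction hypothesis and (13), $\prod_t\mu_k(t)>0$. For $k=1$ this holds because $\mu_1=1$.

Suppose that level $k$ waits forever. By (9) and $\varphi(x)\ge x$, the quantity $\mu_k\tilde\xi_k$ stays above some $\xi_*>0$. Convexity then gives $\tilde\xi_k'\ge(\varphi(\xi_*)/\xi_*)\mu_k\tilde\xi_k$, where $\varphi(\xi_*)/\xi_*>1$. Hence $\tilde\xi_k\to\infty$, contradicting the factor $2$ in Lemma 3.

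Now consider the interval $[\tau_k,t_k]$. Three facts hold throughout it.

- If $k+1<n$, then level $k+1$ is waiting, by (12).
- We have $X_{k-1}\ge n$, because $t_{k-1}\le\tau_k$ when $k>1$. Thus $\mu_k\ge1-O(B_0e^{-n})$.
- We have $E_k\le e^{-n}$. Indeed, $E_k(\tau_k)\le\exp(-\delta J^2/2)$ by (9) and (12), and by Lemma 1 it grows by a factor of at most $2\alpha$ in each of the next $J$ steps.

The third fact and (9) give $\sum_{t\le t_k}e_k(t)\le E_k(0)/\delta+(J+1)e^{-n}=o(1)$.

By (9), waiting can end only through $v_k<2V$. So $d_k\ge1/(7\Pi_1V)$ at time $\tau_k$. At that time $d_{k+1}\le J^{-2}$, where we set $d_n=0$. Since $1-d_k\ge(1-d_{k+1})/(1+\xi_k)$, the quantity $y=\log(1+\xi_k)$ is at least $1/(8\Pi_1V)$. On the interval, Lemma 2(b) gives

$$y'\ge f(y)-O(B_0e^{-n}),\qquad f(y)=\alpha\log\Big(1+\frac{e^y-1}\alpha\Big).$$

The function $f(y)-y$ is increasing for $y\ge0$ and is $\Omega(y^2)$ on $[0,1]$. Each step therefore adds $\Omega((\Pi_1V)^{-2})$ to $y$, which also preserves the ordering required by Lemma 2. After $J$ steps, $y\ge n+1$. Together with the three facts, this gives $X_k(t_k)\ge n$. ∎

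### 1.5 The rings become informative

**Lemma 5.** *Fix $k<n$, and let $\gamma_i=\log(r_{k,i-1}/r_{k,i})$. Then $\gamma_i(t)\to\infty$ for all but $O(W\log N)$ of the positions $0<i<N$.*

*Proof.* We first find a time after $t_k$ at which every $\gamma_i$ is at least $N^{-8}$.

By the computation in Lemma 1, $\nabla r_k(1)$ is within constant factors of a positive multiple of $-Q^3\nabla g$. The entries of that sequence on $0<i<N$ are positive integer multiples of $W^{-3}$, and are at most $1/W$. Hence $e_k/\underline e_k=O(N^3)$ at time $1$. By Lemma 1, each step multiplies this ratio by at most $\exp(O(e_k))$. By Lemma 4, it is still $O(N^3)$ at time $t_k$.

From $t_k$ onward we have $X_{k-1},X_k\ge n$, so $\kappa_k=\alpha-o(1)$. As long as $\underline e_k\le N^{-5}$ and $e_k/\underline e_k\le N^4$, Lemma 1 multiplies $\underline e_k$ by at least $(1+\alpha)/2$ per step. The sum of $e_k$ over this period is thus $O(1/N)$, and the ratio remains $O(N^3)$. The period must therefore end with $\underline e_k>N^{-5}$. Since $\sigma_i\ge2/N$ and $r_{k,i}\le2N\bar r_k$, at that time $\gamma_i\ge N^{-8}$ for all $0<i<N$.

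For $t\ge t_k$, equations (6) and (13) give

$$\log r'_{k,i}=\text{const}-\alpha\log\big(Q[1/Qr_k]\big)_i+O(B_0e^{-n}),\tag{14}$$

with a constant independent of $i$. The error is $o(N^{-8})$ because $\log N=O(\sqrt b)$.

Suppose $\gamma\ge z\ge N^{-8}$ on $[i-2w,i+2w]$. Comparing the two window averages term by term in (14) gives $\gamma_i'\ge\alpha z-o(N^{-8})\ge(1+\alpha)z/2$. Each step thus increases the lower bound geometrically, at the price of $2w$ positions at each end. After $O(\log N)$ steps, $\gamma_i\ge n$ at all but $O(W\log N)$ positions.

It remains to show that these large values persist. For $0\le i\le N-W$, the minimum of $Qr_k$ on $[i-w,i+w]$ is attained at $i+w$, and lies in $[r_{k,i}/W,\ r_{k,i}]$. So $(Q[1/Qr_k])_i$ is within a factor $W$ of $1/r_{k,i}$. For $0<i\le N-W$, equation (14) now gives $\gamma_i'\ge\alpha(\gamma_i-2\log W)-1$. This is at least $\gamma_i+1$ whenever $\gamma_i\ge n$. ∎

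### 1.6 Proof of Proposition 1

Note that $\log K=\log W+O(\log b)=O(\sqrt b)$.

Let $1\le t\le\operatorname{tow}(b)$. By (12), level $b$ is waiting at time $t-1$. A meaning of level at least $b$ is linked to at least $W$ utterances, and by Lemma 3 their weights are within a factor $2$. So $S_t(u|m)\le2/W$ for such meanings, which have total probability $1-O(1/b)$. Hence

$$I_t\le\log K-H_{S_t}(U|M)\le\log K-\big(1-O(1/b)\big)\log(W/2)=O(\log b).$$

Now let $t\to\infty$. Suppose $k<n$, $0\le i\le N-W$, and $\gamma_{i+1}\to\infty$ in level $k$. A meaning in cell $(k,i+w)$ is linked only to the cells $(k,i),\dots,(k,i+2w)$ and to later levels. Since $X_k\to\infty$, it is expressed by an utterance in cell $(k,i)$ with probability tending to $1$. The mirror statement holds on the other half of the ring.

By Lemma 5, the cell of the meaning can therefore be decoded from the utterance with asymptotic error probability $O(\log N/b)=O(b^{-1/2})$. Cells have $b^{O(1)}$ elements, so Fano's inequality gives

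$$\limsup_tH_{S_t}(M|U)\le\log2+O(b^{-1/2})\log K+O(\log b)=O(\log b).\qquad∎$$

### 1.7 Irrational values of $\alpha$

**Proposition 2.** *There is a dense $G_\delta$ subset of $(1,\infty)$ on which the following holds. For every $\varepsilon>0$, there are arbitrarily large basic games in which RSA has $I_t\le\varepsilon\log K$ for $t\le\operatorname{tow}(\log K)$, and $I_t\ge(1-\varepsilon)\log K$ for all large $t$.*

*Proof.* For an integer $s\ge2$, let $\mathcal O_s$ be the set of $\alpha>1$ for which some basic game with $K\ge s$ satisfies both of the following:

- $I_t<(\log K)/s$ for all $t\le\operatorname{tow}(\log K)$;
- $\mathcal G_{t_*}>-(\alpha-1)(\log K)/s$ for some $t_*$.

Each iterate is continuous in $\alpha$, so $\mathcal O_s$ is open. By (1) and (2), it contains every rational $\alpha>1$. Monotonicity of $\mathcal G_t$ and (1) give $I_t>(1-1/s)\log K$ for all $t\ge t_*$. The set $\bigcap_s\mathcal O_s$ is as required. ∎

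## 2 A tower lower bound for RD-RSA

**Proposition 3.** *For every $n$ there is a basic game of size $K=9n^3(4n+1)$ with the following property. For every real $\alpha>1$, if $n\ge n_0(\alpha)$, then RD-RSA satisfies $I_t\le\lim_sI_s-1/5$ for all $1\le t\le\operatorname{tow}(n/10)$.*

*Proof.* **The game.** Take $D=9$. The utterance cells are $j=0,\dots,n$. Each cell $j\ge1$ has $9$ elements, and cell $0$ has the rest. There are $4n+1$ meaning cells of size $9n^3$:

- for each $1\le k\le n+1$, one cell with densities $\frac13(1+\mathbf 1[j\ge k-1]+\mathbf 1[j\ge k])$;
- for each $1\le k\le n$, three cells with densities $\frac29(2-\mathbf 1[j\ge k])$.

All densities are positive, so pairing opposite labels modulo $9$ gives a permitted bijection. Every utterance applies to the same number of meanings.

Write $S_t(u|m)\propto l(m,u)\beta_j(t)/|\text{cell }j|$ for $u$ in cell $j$, with $\sum_j\beta_j=1$. Then $\beta_j(1)$ is proportional to the size of cell $j$. For a meaning cell $a$ with densities $\omega_{aj}$, put $Z_a=\sum_j\omega_{aj}\beta_j$. Let $h_j\in[1/3,3]$ be the average of $\omega_{aj}/Z_a$ over $a$. Cell $j$ has marginal probability $\beta_jh_j$, so RD-RSA becomes

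$$\beta_j'\propto\beta_jh_j^{1-\alpha}.$$

With $T_k=\sum_{j\ge k}\beta_j$, for $1\le k\le n$ we have

$$\Delta_k:=(4n+1)(h_k-h_{k-1})=\frac1{1+T_{k-1}+T_k}+\frac1{1+T_k+T_{k+1}}-\frac3{2-T_k}.$$

Using $1\ge T_{k-1}\ge T_k\ge T_{k+1}\ge0$, and bounding each term by a tangent or a chord, gives

$$-4T_k\le\Delta_k\le\tfrac12(1-T_{k-1})-\tfrac34T_k.\tag{15}$$

**The delay.** Put $V=n^2$ and $v_k=\beta_{k-1}/T_k$. The update gives

$$v_j'\ge v_j\min_{j'\ge j}(h_{j'}/h_{j-1})^{\alpha-1}.$$

If $v_k\ge2V$, then $T_k\le1/v_k\le1/(2n^2)$, and so $\Delta_j\ge1/4$ for all $j>k$. For large $n$, it follows that

$$v_k'\ge v_k(1-3T_k/n)^{\alpha-1}\ge v_k-1,\qquad v_j'\ge\Big(1+\frac1{60n}\Big)^{\alpha-1}v_j\ge\Big(1+\frac1V\Big)v_j\quad(j>k).$$

These are the inequalities (10). Initially $v_1\ge4n^3$ and every $v_j\ge1/n$. During the first $n^3$ steps $v_1$ stays at least $3n^3$, and at their end every $v_j$ is at least $4V$. The induction giving (12) now applies, with $4V$ in place of $J^2$. It shows that

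$$T_k(t)\le1/(2n^2)\qquad\text{for }t\le\operatorname{tow}(k).\tag{16}$$

**The limit.** We show by induction that $\sum_t(1-T_k(t))<\infty$. This is trivial for $k=0$. By (15), each step increases $\log(\beta_k/\beta_{k-1})$ by at least

$$\frac{\alpha-1}{4n+1}\Big(\frac{T_k}4-\frac32(1-T_{k-1})\Big).$$

By the induction hypothesis, $\beta_k/\beta_{k-1}$ is bounded away from $0$. Since $T_k\ge T_{k-1}\beta_k/(\beta_{k-1}+\beta_k)$, so is $T_k$. The ratio therefore grows geometrically. Hence $1-T_k\le(1-T_{k-1})+\beta_{k-1}/\beta_k$ is summable. In particular, $\beta_n\to1$.

**The gap.** Let $\Phi(\beta)$ be the average of $\log Z_a$, a concave function of $\beta$. Then

$$I_t=-\Phi(\beta)-\sum_j\beta_jh_j\log h_j .$$

The last sum is a Kullback–Leibler divergence, so it is non-negative, and it tends to $0$ as $\beta_n\to1$. The value of $\Phi$ at the $j$-th vertex of the simplex exceeds its value at the $n$-th vertex by $(n-j)\log(8/3)/(4n+1)$. Take $k=\lfloor n/10\rfloor$. For $t\le\operatorname{tow}(k)$, concavity and (16) give

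$$\lim_sI_s-I_t\ge(1-T_k)\frac{n-k}{4n+1}\log\frac83=\frac9{40}\log\frac83-o(1)>\frac15.\qquad∎$$

## 3 Convergence rates for $\alpha\le1$

**Proposition 4.** *Let $0<\alpha\le1$. In a basic game, let $\mathcal G^*$ and $\mathcal F^*$ be the optimal values over speakers that respect the lexicon, paired with their Bayesian listeners. Then RSA satisfies $\mathcal G^*-\mathcal G_t\le(\log K)/t$, and RD-RSA satisfies $\mathcal F_t-\mathcal F^*\le2(\log K)/t$.*

*Proof.* Let $(S,L)$ be optimal for the model in question, and take expectations under $S$. For $t\ge1$ put

$$D_t=\mathbb E\log\frac{S(u|m)}{S_t(u|m)}=\mathbb E\log\frac{S(u)}{S_t(u)}+\mathbb E\log\frac{L(m|u)}{L_t(m|u)}.$$

Both terms on the right are non-negative. At $t=0$, with $S_0(u)$ uniform, each of them is at most $\log K$.

Let $Y_t(m)$ be the normalizer of $S_{t+1}(\cdot|m)$. For RSA,

$$\mathcal G^*=\mathbb E\log Y_t-D_{t+1}+\alpha\,\mathbb E\log(L/L_t).$$

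The same identity with $(S_{t+1},L_{t+1})$ in place of $(S,L)$ shows that $\mathbb E\log Y_t\le\mathcal G_{t+1}$. Hence $\mathcal G^*-\mathcal G_{t+1}\le D_t-D_{t+1}$, where we set $D_0=\log K$. Summing over $t$ and using monotonicity gives the first claim.

For RD-RSA, the corresponding identity for $-\mathcal F^*$ has the additional term $\mathbb E\log(S(u)/S_t(u))$. It gives $\mathcal F_{t+1}-\mathcal F^*\le D_t-D_{t+1}$ with $D_0=2\log K$. Since $\mathcal F_t$ is non-increasing (Zaslavsky et al., 2020, SM Section 2), the second claim follows in the same way. ∎
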